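# A short proof of strong convergence of the generalized viscosity explicit method for accretive operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Sow's strong convergence theorem for the generalized viscosity explicit method. The method acts on a closed convex subset of a uniformly convex Banach space with a weakly continuous duality map. Under Sow's range and parameter conditions, it approximates a common zero of countably many accretive operators. One estimate for the steps that contract slowly yields the existence of the limit, its variational characterization and strong convergence. The proof needs no retraction, no lemma on recursive inequalities and no division into monotone and nonmonotone cases.

## Introduction

Let $E$ be a real Banach space and let $B_1,B_2,\dots$ be multivalued accretive operators in $E$. Convex feasibility, minimization and equilibrium problems lead to the system

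$$0\in B_ix,\qquad i\ge 1. \tag{1}$$

For one maximal monotone operator in a Hilbert space, the classical method is the proximal point algorithm [11], whose convergence is in general only weak. Halpern's anchoring [4] and Moudafi's viscosity method [10] are standard ways to obtain convergence in norm. For example, Aoyama and Toyoda proved the following result, which we quote only for comparison.

**Theorem 1** ([1, Theorem 4.5]). *Let $E$ be uniformly convex with a uniformly Gâteaux differentiable norm, and let $K\subset E$ be closed and convex. Let $B$ be an accretive operator with a zero and with $\overline{D(B)}\subset K\subset R(I+rB)$ for all $r>0$. If $u,x_1\in K$, $\alpha_n\in(0,1]$, $\alpha_n\to0$, $\sum\alpha_n=\infty$ and $\inf r_n>0$, then the sequence*
$$x_{n+1}=\alpha_nu+(1-\alpha_n)(I+r_nB)^{-1}x_n$$
*converges strongly to a zero of $B$.*

In 2020, Sow [13] adapted the explicit midpoint rule of Marino, Scardamaglia and Zaccone [8] to (1), obtaining Theorem 2 below. His proof uses a convexity inequality from [3], the resolvent identity, the demiclosedness principle, a sunny nonexpansive retraction, Xu's lemma [15] and a two-case argument due to Maingé [7].

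The closest general Banach space theory is that of [1]; see [6] for a quantitative analysis of Theorem 1. It also relies on a retraction theorem and on the lemmas of Xu and Maingé. Saejung and Yotkaew [12] and He and Yang [5] place the case distinction inside a lemma on real sequences. In Hilbert spaces, Sulaver [14, Lemmas 2.1 and 2.2] first obtains the limit by projection, proves boundedness and derives a recursion with a residual term. She then excludes the unfavourable indices by contradiction.

Our last step uses the same kind of exclusion, and our existence argument follows Browder [2] and its viscosity versions [10, 16]. The simplification is to derive both from one estimate. The $n$-th step of the method has Lipschitz constant at most $\theta_n^2$ for a suitable $\theta_n<1$. Whenever it reduces the distance to a common zero by no more than the factor $\theta_n$, its output satisfies an inequality of the kind Browder used for exact fixed points. We apply this once to fixed points and once to the iterates. Boundedness of the iterates and uniqueness of the solution need no separate proofs.

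## 1 Preliminaries

A gauge is a continuous, strictly increasing, unbounded function $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$. Throughout, $E$ has a *weakly continuous duality map* $j=J_\varphi$. That is, the conditions

$$\langle x,j(x)\rangle=\|x\|\varphi(\|x\|),\qquad \|j(x)\|=\varphi(\|x\|) \tag{2}$$

determine a single element $j(x)\in E^*$, and $j$ is weak-to-weak* sequentially continuous. In particular, $j(-x)=-j(x)$, and

$$a_n\to a,\quad w_n\rightharpoonup w\quad\Longrightarrow\quad\langle a_n,j(w_n)\rangle\to\langle a,j(w)\rangle. \tag{3}$$

We also assume that $E$ is *uniformly convex*: for each $\varepsilon>0$ there is $\delta>0$ such that $\|x\|,\|y\|\le1$ and $\|x-y\|\ge\varepsilon$ imply $\|(x+y)/2\|\le1-\delta$. Such a space is reflexive. Hence every bounded sequence in a closed convex set has a subsequence converging weakly to a point of that set. This fact and Banach's contraction principle are the only outside results used to prove Theorem 2.

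An operator $B:D(B)\subset E\to2^E$ is *accretive* if $\langle a-a',j(w-w')\rangle\ge0$ whenever $a\in Bw$ and $a'\in Bw'$. This does not depend on the gauge. For $r>0$, the resolvent $J_r^B$ is defined on $R(I+rB)$ by
$$w=J^B_rx\iff (x-w)/r\in Bw.$$
For two such pairs, accretivity gives $\langle w-w',j(w-w')\rangle\le\langle x-x',j(w-w')\rangle$. By (2), $J_r^B$ is therefore single-valued and nonexpansive. It fixes every zero of $B$.

We need two elementary lemmas. The first is a form of a familiar consequence of uniform convexity (compare [1, Lemma 4.3]). The second is Minty's argument [9].

**Lemma 1.** *Let $z_n=\sum_{k\ge0}\lambda_{n,k}w_{n,k}$, where $\lambda_{n,k}\ge0$, $\sum_k\lambda_{n,k}=1$ and $\|w_{n,k}\|\le\rho_n\le M$. Suppose that $\rho_n-\|z_n\|\to0$. Then $w_{n,i}-z_n\to0$ for every $i$ with $\liminf_n\lambda_{n,i}>0$.*

**Proof.** Write $\lambda=\lambda_{n,i}$ and $h_n=\lambda(w_{n,i}-z_n)$. Both
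$$z_n+h_n=\lambda w_{n,i}+(1-\lambda)z_n,\qquad z_n-h_n=\lambda^2w_{n,i}+(1+\lambda)\sum_{k\ne i}\lambda_{n,k}w_{n,k}$$
are convex combinations of the $w_{n,k}$, so they have norm at most $\rho_n$. Suppose that $\|h_n\|\ge\eta>0$. Then $\rho_n\ge\eta$, and uniform convexity, applied to $(z_n\pm h_n)/\rho_n$ with $\varepsilon=2\eta/M$, gives $\rho_n-\|z_n\|\ge\delta\eta$. This can happen for only finitely many $n$. Thus $h_n\to0$, and the assertion follows. $\square$

**Lemma 2.** *Let $B$ be accretive. If $a_n\in Bw_n$, $a_n\to0$ and $w_n\rightharpoonup q\in R(I+B)$, then $0\in Bq$.*

**Proof.** Write $q=y+a$ with $a\in By$. By (3),
$$0\le\langle a_n-a,j(w_n-y)\rangle\to-\langle a,j(a)\rangle.$$
Hence $a=0$ and $q=y$. $\square$

## 2 Main results

**Theorem 2** (Sow [13, Theorem 2]). *Let $E$ be a uniformly convex real Banach space with a weakly continuous duality map $j=J_\varphi$. Let $K\subset E$ be nonempty, closed and convex, and let $f:K\to K$ be a contraction with constant $b\in[0,1)$. Let $B_i$, $i\ge1$, be accretive operators such that $F:=\bigcap_iB_i^{-1}(0)\neq\emptyset$ and*
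$$\bigcap_{i}D(B_i)\subset K\subset\bigcap_iR(I+rB_i)\qquad\text{for all } r>0.$$
*Let $\alpha_n,s_n,\beta_{n,i}\in(0,1)$ and $r_n>0$ satisfy*

*(i) $\alpha_n\to0$;*

*(ii) $\sum_n\alpha_n=\infty$, and $\sum_{i\ge0}\beta_{n,i}=1$ for each $n$;*

*(iii) $\liminf_n r_n>0$, and $\liminf_n(1-s_n)\beta_{n,0}\beta_{n,i}>0$ for each $i\ge1$.*

*Consider the following iteration on $K$, each step of which is understood to map $K$ into $K$:*

$$\begin{cases}\bar x_{n+1}=\beta_{n,0}x_n+\sum_{i\ge1}\beta_{n,i}J^{B_i}_{r_n}x_n,\\[2pt] x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)\big(s_nx_n+(1-s_n)\bar x_{n+1}\big).\end{cases} \tag{4}$$

*Then, for every $x_0\in K$, the sequence $\{x_n\}$ converges strongly to the unique $x^*\in F$ satisfying*

$$\langle x^*-f(x^*),j(x^*-p)\rangle\le0\qquad\text{for all }p\in F. \tag{5}$$

That (4) acts on $K$ is tacit in [13], and is automatic when each $D(B_i)$ lies in $K$; see Remark 1.

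**Proof.** Put $R_{n,0}=I$ and $\lambda_{n,0}=s_n+(1-s_n)\beta_{n,0}$. For $i\ge1$, put $R_{n,i}=J_{r_n}^{B_i}$ and $\lambda_{n,i}=(1-s_n)\beta_{n,i}$. Then $\sum_i\lambda_{n,i}=1$, and (iii) gives $\liminf_n\lambda_{n,i}>0$ for all $i\ge0$. The iteration reads $x_{n+1}=S_nx_n$, where
$$S_n=\alpha_nf+(1-\alpha_n)T_n,\qquad T_n=\sum_{i\ge0}\lambda_{n,i}R_{n,i}.$$
Each $R_{n,i}$ is nonexpansive on $K$ and fixes the points of $F\subset K$. So the series converges absolutely, and $T_n$ has the same two properties.

Set $\kappa=(1-b)/2$ and $\theta_n=1-\kappa\alpha_n\in(\tfrac12,1)$. For $x,y\in K$,

$$\|S_nx-S_ny\|\le(1-2\kappa\alpha_n)\|x-y\|\le\theta_n^2\|x-y\|. \tag{6}$$

**Step 1: slow steps.** *Let $p\in F$. Suppose that, for $n$ in an infinite set $N$, the points $u_n\in K$ and $v_n=S_nu_n$ satisfy*

$$\|v_n-p\|\ge\theta_n\|u_n-p\|. \tag{7}$$

*Then*

$$\kappa\,\|v_n-p\|\,\varphi(\|v_n-p\|)\le\langle f(p)-p,\,j(v_n-p)\rangle\qquad(n\in N), \tag{8}$$

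*and a subsequence of $\{v_n\}_{n\in N}$ converges weakly to a point of $F$.*

Indeed, (6) and (7) give $\|v_n-S_np\|\le\theta_n\|v_n-p\|$. Applying $j(v_n-p)$ to the identity
$$v_n-p=(v_n-S_np)+\alpha_n(f(p)-p)$$
therefore yields
$$(1-\theta_n)\|v_n-p\|\varphi(\|v_n-p\|)\le\alpha_n\langle f(p)-p,j(v_n-p)\rangle,$$
which is (8).

By (8), $\|v_n-p\|\le\|f(p)-p\|/\kappa$, so $\{u_n\}$ is bounded by (7). Consequently $v_n-T_nu_n=\alpha_n(f(u_n)-T_nu_n)\to0$ along $N$, and

$$0\le\|u_n-p\|-\|T_nu_n-p\|\le\kappa\alpha_n\|u_n-p\|+\|v_n-T_nu_n\|\to0. \tag{9}$$

Lemma 1, with $w_{n,i}=R_{n,i}u_n-p$ and $\rho_n=\|u_n-p\|$, gives $R_{n,i}u_n-T_nu_n\to0$ for every $i\ge0$. Since $R_{n,0}=I$, it follows that $v_n-u_n\to0$ and $R_{n,i}u_n-u_n\to0$.

Pass to a subsequence with $u_n\rightharpoonup q\in K$. Then $v_n\rightharpoonup q$ and, for each $i\ge1$,
$$R_{n,i}u_n\rightharpoonup q,\qquad B_i(R_{n,i}u_n)\ni\frac{u_n-R_{n,i}u_n}{r_n}\to0.$$
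As $K\subset R(I+B_i)$, Lemma 2 shows that $q\in F$.

**Step 2: (5) has a solution.** By (6), $S_n$ has a fixed point $y_n\in K$. The choice $u_n=v_n=y_n$ satisfies (7) for *every* $p\in F$. By Step 1, $y_n\rightharpoonup x^*\in F$ along a subsequence. Taking $p=x^*$ in (8) and using (3), we get $y_n\to x^*$ in norm along that subsequence.

For $p\in F$, the equation $y_n=S_ny_n$ and the bound $\|T_ny_n-p\|\le\|y_n-p\|$ give
$$\alpha_n\langle y_n-f(y_n),j(y_n-p)\rangle=(1-\alpha_n)\langle (T_ny_n-p)-(y_n-p),j(y_n-p)\rangle\le0.$$
Dividing by $\alpha_n$ and passing to the limit proves (5).

**Step 3: convergence.** Let $x^*\in F$ be *any* solution of (5). Put $d_n=\|x_n-x^*\|$, fix $\varepsilon>0$, and let
$$N=\{n:\ d_{n+1}>\max\{\varepsilon,\theta_nd_n\}\}.$$
If $N$ were infinite, Step 1 would apply with $p=x^*$, $u_n=x_n$ and $v_n=x_{n+1}$. Passing to the limit in (8) along a subsequence with $v_n\rightharpoonup q\in F$, we would obtain
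$$0<\kappa\varepsilon\varphi(\varepsilon)\le\langle f(x^*)-x^*,j(q-x^*)\rangle=\langle x^*-f(x^*),j(x^*-q)\rangle\le0.$$
So $N$ is finite. If $m$ exceeds all its elements, induction gives
$$d_{n+1}\le\max\{\varepsilon,\ \theta_m\cdots\theta_n\,d_m\}\qquad(n\ge m).$$
The product tends to $0$ because $\sum\alpha_n=\infty$. Since $\varepsilon$ was arbitrary, $x_n\to x^*$. Every solution of (5) is thus the limit of $\{x_n\}$, so the solution is unique. $\square$

**Remark 1.** The inclusions in Theorem 2 do not by themselves keep (4) inside $K$. For example, in $\mathbb R^2$ let $K$ be the diagonal and $f=0$. Let $B_1$ be the normal cone operator of one coordinate axis, and let every other $B_i$ be that of the other axis. If $x_0\ne0$ and $\lambda_{0,0}+2\lambda_{0,1}\ne1$, then $x_1\notin K$.

Some convention is therefore needed. The proof in [13] treats the resolvents as self-maps of $K$ when it applies the demiclosedness principle, and this implies our convention. It also takes for granted a sunny nonexpansive retraction of $K$ onto $F$, and hence the solvability of (5).

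We used $S_n(K)\subset K$ only in Step 2. If solvability is granted as in [13], Steps 1 and 3 alone prove convergence for any orbit that stays in $K$. The Appendix shows, by a longer argument, that solvability holds even under this weakest convention.

**Corollary 1.** *Let $E$ be as in Theorem 2, for instance a Hilbert space or $\ell_q$ with $1<q<\infty$. Let $f:E\to E$ be a contraction, and let $B_i$, $i\ge1$, be m-accretive operators with a common zero. Under (i)–(iii), every sequence generated by (4) converges strongly to the unique solution of (5).*

**Proof.** Here $R(I+rB_i)=E$ for all $r>0$, so Theorem 2 applies with $K=E$. $\square$

## 3 Application to convex minimization problems

We also recover [13, Theorem 5].

**Corollary 2.** *Let $H$ be a real Hilbert space and $f:H\to H$ a contraction. Let $g_i:H\to\mathbb R\cup\{\infty\}$, $i\ge1$, be proper, lower semicontinuous, convex functions whose set $F$ of common minimizers is nonempty. Under (i)–(iii), the iteration (4) with $B_i=\partial g_i$ converges strongly to the unique $x^*\in F$ such that $\langle x^*-f(x^*),x^*-p\rangle\le0$ for all $p\in F$.*

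**Proof.** Each $\partial g_i$ is maximal monotone, hence m-accretive, and its zeros are the minimizers of $g_i$ (see [9, 11]). Apply Corollary 1. $\square$

## Appendix: a single orbit in $K$

This complement is not used above.

**Proposition 1.** *In Theorem 2, replace the convention $S_n(K)\subset K$ by the assumption that a given sequence $\{x_n\}$ generated by (4) lies in $K$. Then (5) still has a unique solution, and this sequence converges strongly to it.*

**Proof.** By Steps 1 and 3, it suffices to find a solution of (5). We average along the orbit and then use the classical device of doubling the variables.

The function $\Psi(x)=\int_0^{\|x\|}\varphi$ is even, convex and Lipschitz on bounded sets. By (2), $j(x)$ is a subgradient of $\Psi$ at $x$, and by (3) it is the Gâteaux derivative. For fixed $y$, the function

$$w\mapsto\Psi(w-y)-\Psi(w)=-\int_0^1\langle y,j(w-sy)\rangle\,ds \tag{10}$$

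is therefore weakly sequentially continuous, a well-known property of these spaces.

*Averaging.* Fix $p_0\in F$. By (6) and induction, $\|x_n-p_0\|\le\max\{\|x_0-p_0\|,\|f(p_0)-p_0\|/(2\kappa)\}$. Put $\tau_n=\alpha_n/(1-\alpha_n)$ and $a_n=f(x_n)-x_{n+1}$, so that $T_nx_n=x_{n+1}-\tau_na_n$. For $p\in F$ and $0<t\le1$, convexity gives

$$\begin{aligned}\frac{\tau_n}{t}\big[\Psi(x_{n+1}+ta_n-p)-\Psi(x_{n+1}-p)\big]&\ge\Psi(x_{n+1}-p)-\Psi(T_nx_n-p)\\&\ge\Psi(x_{n+1}-p)-\Psi(x_n-p).\end{aligned} \tag{11}$$

The numbers $\gamma_n=\|x_n-p_0\|-\|T_nx_n-p_0\|$ satisfy
$$0\le\gamma_n\le\|x_n-p_0\|-\|x_{n+1}-p_0\|+\tau_n\|a_n\|.$$
With $\sigma_m=\sum_{n\le m}\tau_n\to\infty$, this gives $\sum_{n\le m}\gamma_n=O(\sigma_m)$. Since $\tau_n\to0$, we get $\sum_{n\le m}\tau_n\gamma_n=o(\sigma_m)$.

Let $\psi_n(t)=\Psi(x_{n+1}+ta_n)$. Give $E$ its weak topology, and let $X$ be the closure of the set of points
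$$\xi_n=\Big(\gamma_n+\tfrac1{n+1},\ x_{n+1},\ a_n,\ \psi_n\Big)\in\mathbb R\times E\times E\times C[0,1].$$
The vectors lie in a bounded subset of a separable reflexive subspace, and the $\psi_n$ are uniformly bounded and equi-Lipschitz. Hence $X$ is compact and metrizable. Let $\mu$ be a weak* cluster point of the probability measures $\sigma_m^{-1}\sum_{n\le m}\tau_n\delta_{\xi_n}$.

The first coordinate has integral zero. Thus $\mu$-almost every point has the form $(0,q,a,\psi)$ and is the limit of a subsequence of $\{\xi_n\}$ along which $\gamma_n\to0$. The argument following (9) shows that $x_{n+1}-x_n\to0$ along this subsequence and that $q\in F$.

On $X$, put $V(t)=\psi(t)-\Psi(q+ta)$. For fixed $t$ and $y$, the function $V(t)+\Psi(q+ta-y)$ is continuous on $X$ by (10), and its value at $\xi_n$ is $\Psi(x_{n+1}+ta_n-y)$. In particular, $V(0)=\lim\Psi(x_{n+1}-q)\ge0$ along the above subsequence. Summing (11) and dividing by $\sigma_m$ gives

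$$\int\big[V(t)-V(0)+\Psi(q+ta-p)-\Psi(q-p)\big]\,d\mu\ge0\qquad(p\in F). \tag{12}$$

*Doubling.* The map $G=(1-t)I+tf$ has Lipschitz constant at most $1-2\kappa t$, so $\Psi(Gx-Gy)\le(1-2\kappa t)\Psi(x-y)$. Moreover, $Gx_{n+1}-(x_{n+1}+ta_n)\to0$ along the above subsequences.

Take two of the limit points, mark the second by primes, and put $d=q-q'$. Letting $x$ and then $y$ run through the two corresponding subsequences of $\{x_{n+1}\}$, we obtain
$$V(t)+V'(t)+\Psi(d+t(a-a'))\le(1-2\kappa t)\big[V(0)+V'(0)+\Psi(d)\big].$$
All terms are bounded Borel functions, since $\Psi$ is weakly lower semicontinuous. Integrate with respect to $\mu\otimes\mu$, and use (12) with $p=q'$ together with its symmetric counterpart. The result is
$$2\kappa t\iint\big[V(0)+V'(0)+\Psi(d)\big]\le\iint\big[\Psi(d+ta)+\Psi(d-ta')-\Psi(d)-\Psi(d+t(a-a'))\big].$$

The right integrand and its derivative vanish at $t=0$. By dominated convergence, the right side is $o(t)$. Hence, almost everywhere, $V(0)=0$ and $q$ equals one point $x^*\in F$.

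The corresponding subsequences of $\{x_{n+1}\}$ thus converge to $x^*$ in norm, so $a=f(x^*)-x^*$ and $V\equiv0$ almost everywhere. Now (12) reads
$$\Psi\big(x^*-p+t(f(x^*)-x^*)\big)\ge\Psi(x^*-p).$$
Differentiating at $t=0$ gives (5). $\square$
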